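\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bm{a}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
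\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}

\begin{document}

\title{PhaseLift Needs Only $O(n)$ Equations from Any Stable Ensemble:\\
A Kadison--Singer Theorem with Absolute Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cand\`es and Li proved that PhaseLift stably recovers every vector in
$\CC^n$ from $O(n)$ Gaussian quadratic equations. We show that $O(n)$
equations suffice in every measurement model. If PhaseLift is stable on a
system $|\langle\ba_i,\bx\rangle|^2=b_i$ of any size and structure, then it
is stable on a rescaled subsystem of $O(n)$ equations, for all signals at
once. Independent sampling cannot achieve this in general. The result comes
from a strengthening of the Kadison--Singer theorem of Marcus, Spielman and
Srivastava: if $\bA_i\succeq0$, $\sum_i\bA_i\preceq\bI$ and
$\tr\bA_i\le\delta$, then there are signs $s_i$ such that
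$\bigl|\sum_is_i|\tr(\bA_i\bH)|\bigr|\le272\sqrt\delta\,\|\bH\|_*$ for every
Hermitian $\bH$. It also follows that bounded continuous frames doing stable
phase retrieval can be discretized with $O(n)$ points, and that every
quantum measurement can be reduced to $O(n/\eps^2)$ outcomes while changing
its power to distinguish any two states by at most $\eps$. The proof is
elementary and self-contained.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $\bx_0\in\CC^n$ given noisy intensities
$|\langle\ba_i,\bx_0\rangle|^2$. In terms of $\bX_0=\bx_0\bx_0^*$, the data
are
\[
  b_i=\ba_i^*\bX_0\ba_i+w_i,\qquad i=1,\ldots,m.
\]
We allow any $\bX_0\succeq0$, which also covers partially coherent fields
and mixed quantum states. The version of PhaseLift \cite{CSV} proposed by
Cand\`es and Li \cite{CL} is
\begin{equation}\label{eq:PL}
\begin{array}{ll}
\text{minimize} & \quad\sum_{i=1}^m|\ba_i^*\bX\ba_i-b_i|\\
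\text{subject to} & \quad\bX\succeq0.
\end{array}
\end{equation}
The original analysis in \cite{CSV} needed on the order of $n\log n$
equations. Cand\`es and Li removed the logarithm.

\begin{theorem}[\cite{CL}]\label{teo:CL}
Let the $\ba_i$ be independent standard Gaussian vectors, and let $m$ be at
least a large constant times $n$. With probability $1-O(e^{-\gamma m})$, for
all $\bx_0$ and $\bw$, the solution to \eqref{eq:PL} satisfies
$\|\hat\bX-\bx_0\bx_0^*\|_F\le C_0\|\bw\|_1/m$.
\end{theorem}

Other distributions have since been studied one class at a time. Linear
bounds are known for sub-Gaussian vectors \cite{KL,KS}. For complex
projective 4-designs, the bound in \cite{KRT} is $O(n\log n)$. For coded
diffraction patterns, Huang and Li \cite{HL} recover a fixed signal from
$O(n\log n)$ intensities, and there the logarithm is necessary for random
erasure masks \cite{GKK}.

Here we consider an arbitrary \emph{ensemble}, by which we mean a random
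vector $\ba$ with $\E\ba\ba^*=\bI$. Any finite spanning list of vectors,
taken with equal probabilities, is an ensemble after a change of variables.
Write $\|\cdot\|_*$ for the trace norm. We say that $\bX_0\succeq0$ is
\emph{$\kappa$-stable} if
\begin{equation}\label{eq:stable}
  \|\bX-\bX_0\|_*\le\kappa\,\E|\ba^*(\bX-\bX_0)\ba|
  \qquad\text{for all }\bX\succeq0.
\end{equation}
(For real ensembles, one may take $\bX$ and $\bX_0$ real throughout.) This
says only that \eqref{eq:PL} is stable when it is given \emph{all} the
equations of the ensemble. Indeed, $\bX$ fits the data perfectly when the
noise is $\ba^*(\bX-\bX_0)\ba$, so any error bound of the kind in
Theorem~\ref{teo:CL} forces an inequality like \eqref{eq:stable}. The choice
of norm matters little. If $\bX_0$ has rank $r$, then $\bH=\bX-\bX_0$ has at
most $r$ negative eigenvalues, and
\begin{equation}\label{eq:norms}
  \|\bH\|_F\le\|\bH\|_*\le\tr\bH+2\sqrt r\,\|\bH\|_F
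  \le\E|\ba^*\bH\ba|+2\sqrt r\,\|\bH\|_F .
\end{equation}
Theorem~\ref{teo:CL} then suggests two questions.
\begin{quote}\em
If PhaseLift is stable with all the equations of an ensemble, is it stable
with $O(n)$ of them?

Can one selection of equations serve every stable signal?
\end{quote}
The answer to both is yes, with no further hypothesis.

\begin{theorem}\label{teo:main}
There is a numerical constant $c_0$ with the following property. For every
ensemble $\ba$ and every $\kappa\ge1$, one can choose
\begin{equation}\label{eq:m}
  m\le c_0\,\kappa^2n
\end{equation}
points in the support of $\ba$, possibly with repetitions, and rescale them
to vectors $\ba_1,\ldots,\ba_m$ of length $\sqrt n$, so that for all
$\kappa$-stable $\bX_0$ and all $\bw$, every solution to \eqref{eq:PL}
satisfies
\begin{equation}\label{eq:error}
  \|\hat\bX-\bX_0\|_*\le4\kappa\,\frac{\|\bw\|_1}{m}.
\end{equation}
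If $\ba$ is uniform on a finite list of vectors of length $\sqrt n$, then
the whole list can be partitioned into subsystems, each of which obeys
\eqref{eq:m} and \eqref{eq:error}.
\end{theorem}

In particular, recovery is exact when $\bw=0$. No tail bound, small-ball
estimate or symmetry is assumed. Section~\ref{sec:stability} shows that the
order $\kappa^2n$ cannot be lowered in this statement. It also gives an
ensemble in which all rank-one signals are $9$-stable and yet $n\log n$
independent samples fail. The equations must therefore be selected, and
averaging over independent samples as in \cite{CL} cannot prove the theorem.

The selection is made with the following discrepancy bound, which is our
main result.

\begin{theorem}\label{teo:KS}
Let $\bA_1,\ldots,\bA_M$ be positive semidefinite matrices with
$\sum_i\bA_i\preceq\bI$ and $\tr\bA_i\le\delta$. Then there are signs
$s_i\in\{-1,1\}$ such that
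\begin{equation}\label{eq:KS}
  \Bigl|\sum_{i=1}^Ms_i\,|\tr(\bA_i\bH)|\Bigr|
  \le272\sqrt\delta\,\|\bH\|_*
  \qquad\text{for all Hermitian }\bH .
\end{equation}
\end{theorem}

For $\bH\succeq0$, the inner absolute values have no effect, and
\eqref{eq:KS} reads $\|\sum_is_i\bA_i\|=O(\sqrt\delta)$. Up to the constant,
this special case is the theorem of Marcus, Spielman and Srivastava
\cite{MSS}, which settled Weaver's form \cite{Weaver} of the Kadison--Singer
problem; see \cite{Branden} for matrices of higher rank. The special case is
not enough for phase retrieval: repeated copies of one orthonormal basis
form a tight frame but reveal no phases. Differences of signals are
indefinite, and for them the left side of \eqref{eq:KS} is no longer a
spectral quantity. Random signs give \eqref{eq:KS} with an extra factor
$\sqrt{\log n}$, by the contraction principle \cite{LT} and the
noncommutative Khintchine inequality. Theorem~\ref{teo:KS} removes that
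factor.

Repeated halving gives a two-sided approximation of the entire noiseless
objective in \eqref{eq:PL}.

\begin{theorem}\label{teo:sparse}
Let $\bA\succeq0$ be a random $n\times n$ matrix with $\E\bA=\bI$ and
$\tr\bA\le\beta n$, and let $0<\eps\le1$. There are $m\le c_1\beta n/\eps^2$
realizations $\bA_1,\ldots,\bA_m$ of $\bA$ such that
\begin{equation}\label{eq:sparse}
  \Bigl|\frac1m\sum_{i=1}^m|\tr(\bA_i\bH)|-\E|\tr(\bA\bH)|\Bigr|
  \le\eps\,\|\bH\|_*
  \qquad\text{for all Hermitian }\bH .
\end{equation}
Here $c_1$ is a numerical constant.
\end{theorem}

The trace bound is only a normalization. Reweighting the law of $\bA$ by
$\tr\bA/n$ and replacing $\bA$ by $n\bA/\tr\bA$ gives $\beta=1$, and changes
neither $\E\bA$ nor $\E|\tr(\bA\bH)|$. For $\bH\succeq0$, we thus recover the
existence of the linear-size spectral sparsifiers of Batson, Spielman and
Srivastava \cite{BSS}.

We give two consequences that do not involve PhaseLift. The first concerns
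the usual notion of stability in frame theory. Put
$d(\bx,\by)=\min_{|z|=1}\|\bx-z\by\|_2$. An ensemble does \emph{$C$-stable
phase retrieval} if
$d(\bx,\by)^2\le C^2\E(|\ba^*\bx|-|\ba^*\by|)^2$ for all $\bx,\by$. Freeman
and Ghoreishi \cite{FG} asked whether a bounded continuous Parseval frame
with this property can be sampled at $O(n)$ points so that the property
persists. It can, with almost the same constant.

\begin{corollary}\label{cor:frames}
Suppose $\ba$ does $C$-stable phase retrieval and $\|\ba\|_2^2\le\beta n$.
For $0<\eps<1$, there are $m\le9c_1\beta C^4n/\eps^2$ realizations $\ba_i$
of $\ba$ such that $\|m^{-1}\sum_i\ba_i\ba_i^*-\bI\|\le\eps$ and
\[
  (1-\eps)\,d(\bx,\by)^2\le\frac{C^2}{m}\sum_{i=1}^m
  \bigl(|\ba_i^*\bx|-|\ba_i^*\by|\bigr)^2
  \qquad\text{for all }\bx,\by .
\]
\end{corollary}

The second concerns a quantum measurement, that is, a family
$\bm E_j\succeq0$ with $\sum_j\bm E_j=\bI$. Apply Theorem~\ref{teo:sparse}
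to the matrix equal to $n\bm E_j/\tr\bm E_j$ with probability
$\tr\bm E_j/n$. The matrices $\bA_i/((1+\eps)m)$, completed by one remainder
of norm at most $2\eps$, form a measurement with $O(n/\eps^2)$ outcomes. For
every pair of states, the total variation distance between their outcome
distributions changes by at most $4\eps$. Aubrun and Lancien \cite{AL}
obtained a multiplicative approximation with $O(n^2\log n/\eps^2)$ outcomes.
General $\ell_1$ sparsification, including the linear-size theorem of Reis
and Rothvoss \cite{RR}, is governed by the dimension $n^2$ of the space of
matrices and does not give \eqref{eq:sparse}.

Our proof uses the signing principle behind the solution of the Koml\'os
problem by Guo, Fang and Lu \cite{GFL}, in the finite form of Karingula and
Lovett \cite{KaLo}. Lemma~\ref{lem:sign} and its proof are theirs. Akbas and
Sra \cite{AS} combined that principle with determinant weights to reprove
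the linear Kadison--Singer theorem.\footnote{The preprints
\cite{AS,GFL,KaLo,RR} are cited from memory and for attribution only. No
step below depends on their statements.} We use a one-sided determinant
weight, in the spirit of the barriers of \cite{BSS,MSS}, which can be
analyzed by monotonicity alone. The step that produces the absolute values
is Lemma~\ref{lem:polar}, an application of the classical two-point
rearrangement \cite{BT}. Like \cite{MSS}, the argument proves existence.
Recovery from the selected equations is a semidefinite program, but we do
not know how to find the selection in polynomial time.

\section{Proofs}

The signs in Theorem~\ref{teo:KS} will be extracted from a probability
distribution that is nearly invariant under certain translations and is
supported in a suitable convex set. We first build such a distribution for a
linear matrix inequality. We then rearrange it so that its support satisfies
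inequalities with absolute values. The rearrangement costs nothing because
sorting is a contraction: for real $a,b,a',b'$,
\begin{equation}\label{eq:sort}
  |\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'| .
\end{equation}

We write $[M]=\{1,\ldots,M\}$ and $G=\{-8,-7,\ldots,8\}$. In
Sections~\ref{sec:cert} and~\ref{sec:KS}, $\E$ denotes the uniform average
over a finite product set $\Omega^M$. A \emph{density} is a function $f\ge0$
with $\E f=1$, and $\supp f=\{f>0\}$. The \emph{influence} of coordinate $i$
is
\[
  \Inf_i(f)=\E|f(\omega)-f(\omega^{(i)})|,
\]
where $\omega^{(i)}$ is $\omega$ with its $i$th coordinate resampled
independently and uniformly. The function
$(f\otimes f)(\omega,\omega')=f(\omega)f(\omega')$ is a density on
$(\Omega^2)^M$, and the triangle inequality gives
\begin{equation}\label{eq:tensor}
  \Inf_i(f\otimes f)\le2\Inf_i(f).
\end{equation}
For a finitely supported probability distribution $P$ on $\R^d$, let
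\[
  \Delta(P,\bv)=\frac12\sum_{\bx}|P(\bx+\bv)-P(\bx)|
\]
be the total variation distance between $P$ and its translate by $\bv$.

\subsection{Distributions as certificates}\label{sec:cert}

\begin{lemma}[\cite{GFL,KaLo}]\label{lem:sign}
Let $P$ be a finitely supported probability distribution on $\R^d$ with mean
$\bm\mu$. If $\Delta(P,\bv_i)\le1/3$ for all $i\in[M]$, then there are signs
$s_i$ with
\[
  \bm\mu+\frac16\sum_{i=1}^Ms_i\bv_i\in\conv(\supp P).
\]
\end{lemma}

\begin{proof}
We use induction on $M$, in all dimensions at once. The case $M=0$ is clear.
Put $\bv=\bv_M/2$, and define a probability distribution $Q$ on
$\R^d\times\{0,1\}$ by
\[
  Q(\bx,0)=\tfrac12\max\{P(\bx+\bv),P(\bx-\bv)\},\qquad
  Q(\bx,1)=\tfrac12\min\{P(\bx+\bv),P(\bx-\bv)\}.
\]
Its mean is $(\bm\mu,\alpha)$, where $\alpha=(1-\Delta(P,\bv_M))/2\ge1/3$.
By \eqref{eq:sort}, $\Delta(Q,(\bv_i,0))\le\Delta(P,\bv_i)$. The induction
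hypothesis gives signs $s_1,\ldots,s_{M-1}$ such that, with
$\bz=\bm\mu+\frac16\sum_{i<M}s_i\bv_i$, the point $(\bz,\alpha)$ is a convex
combination of points of $\supp Q$.

In this combination, the points $(\bx,1)$ have total weight $\alpha$. For
each of them, both $\bx+\bv$ and $\bx-\bv$ lie in $\supp P$. The points
$(\bx,0)$ have total weight $1-\alpha$. For each of them, at least one of
$\bx\pm\bv$ lies in $\supp P$, and we fix such a choice. Hence there is a
number $c$ with $|c|\le1-\alpha\le2/3$ such that
\[
  \bz+(c+\alpha t)\bv\in\conv(\supp P)\qquad\text{for all }t\in[-1,1].
\]
Let $s_M=1$ if $c\ge0$, and $s_M=-1$ otherwise. Then
$|c-s_M/3|\le1/3\le\alpha$, so $c+\alpha t=s_M/3$ for some $t\in[-1,1]$. The
corresponding point is $\bz+s_M\bv_M/6$.
\end{proof}

The next lemma supplies a density with small influences on the solutions of
a linear matrix inequality.

\begin{lemma}\label{lem:barrier}
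For any $\bB_1,\ldots,\bB_M\succeq0$, there is a density $f$ on $G^M$ such
that $\sum_ip_i\bB_i\prec\bI$ for all $\bp\in\supp f$, and
$\Inf_i(f)\le32\tr\bB_i$ for all $i$.
\end{lemma}

\begin{proof}
For $\bp\in\R^M$, put $\bS=\sum_ip_i\bB_i$, and let
$K=\{\bp:\bS\prec\bI\}$. The set $K$ is open and contains the origin, and a
point stays in $K$ when one of its coordinates is decreased. On $K$, define
\[
  \bR=(\bI-\bS)^{-1},\qquad f=Z^{-1}\det(\bI-\bS)^2 .
\]
Outside $K$, we set $f$, and every expression containing $f$ as a factor,
equal to zero. The constant $Z>0$ is chosen so that $f$ is a density on
$G^M$. On $K$,
\[
  \partial_if=-2\tr(\bB_i\bR)\,f,\qquad\partial_i\bR=\bR\bB_i\bR .
\]

We first show that
\begin{equation}\label{eq:resolvent}
  \E[f\bR]\preceq\bI .
\end{equation}
Fix a unit vector $\bu$, and let $\phi_i=f\,\bu^*\bR\bB_i\bR\bu\ge0$. Since
$\bB_i^{1/2}\bR\bB_i^{1/2}\preceq\tr(\bB_i\bR)\bI$, we have on $K$
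\[
  \partial_i\phi_i
  =2f\,\bu^*\bR\bigl(\bB_i\bR\bB_i-\tr(\bB_i\bR)\bB_i\bigr)\bR\bu\le0 .
\]
As $p_i$ increases, a point that has left $K$ never returns. Thus $\phi_i$
is nonincreasing in $p_i$ on the whole real line. Pairing $p_i$ with $-p_i$
gives $\E[p_i\phi_i]\le0$. Summing over $i$ and using
$\bR\bS\bR=\bR^2-\bR$, we obtain
$\E[f\,\bu^*\bR^2\bu]\le\E[f\,\bu^*\bR\bu]$. By the Cauchy--Schwarz
inequality,
\[
  \bigl(\E[f\,\bu^*\bR\bu]\bigr)^2\le\E[f\,\bu^*\bR^2\bu]
  \le\E[f\,\bu^*\bR\bu],
\]
and \eqref{eq:resolvent} follows.

Now let $\bp'$ be $\bp$ with coordinate $i$ resampled, and put
$t=p_i'-p_i$. We can have $f(\bp)>f(\bp')$ only if $\bp\in K$ and $t>0$. In
that case, let $\lambda_k\ge0$ be the eigenvalues of
$\bR^{1/2}\bB_i\bR^{1/2}$, with $\bR$ evaluated at $\bp$. Whether or not
$\bp'$ lies in $K$,
\[
  \frac{f(\bp')}{f(\bp)}=\prod_k(1-t\lambda_k)_+^2\ge1-2t\tr(\bB_i\bR).
\]
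Given $\bp$, the mean of $t_+$ is at most $\E(p_i'+8)=8$. Since $\bp$ and
$\bp'$ are exchangeable, \eqref{eq:resolvent} yields
\[
  \Inf_i(f)=2\E\bigl(f(\bp)-f(\bp')\bigr)_+
  \le32\,\E[f\tr(\bB_i\bR)]\le32\tr\bB_i .\qedhere
\]
\end{proof}

We now introduce the nonlinearity. The density $g$ below depends only on
$f$, so it handles all the inequalities together.

\begin{lemma}\label{lem:polar}
Let $f$ be a density on $(G^2)^M$, whose $i$th coordinate we write as
$(p_i,q_i)$. There is a density $g$ with $\Inf_i(g)\le\Inf_i(f)$ for all $i$
and with the following property. For all $\bx,\by\in\R^M$ and $c\in\R$, if
\[
  \sum_i(p_ix_i+q_iy_i)\le c\quad\text{on }\supp f,
\]
then
\[
  \sum_i\bigl(p_i\max(x_i,y_i)+q_i\min(x_i,y_i)\bigr)\le c
  \quad\text{on }\supp g .
\]
\end{lemma}

\begin{proof}
Let $\tau_j\omega$ be the point $\omega=(\bp,\bq)$ with $p_j$ and $q_j$
exchanged. Define
\[
  T_jf(\omega)=
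  \begin{cases}
    \max\{f(\omega),f(\tau_j\omega)\}, & p_j\le q_j,\\
    \min\{f(\omega),f(\tau_j\omega)\}, & p_j>q_j.
  \end{cases}
\]
When all coordinates other than the $j$th are fixed, $T_j$ permutes the
values of $f$. It therefore preserves both $\E f$ and $\Inf_j(f)$. For
$i\ne j$, group each pair $(\omega,\omega^{(i)})$ with
$(\tau_j\omega,\tau_j\omega^{(i)})$. The points $\omega$ and $\omega^{(i)}$
have the same $j$th coordinate, so \eqref{eq:sort} gives
$\Inf_i(T_jf)\le\Inf_i(f)$.

Suppose that $\ell(\omega)=\sum_i(p_ix_i+q_iy_i)$ is at most $c$ on
$\supp f$. Let $\ell'$ be obtained from $\ell$ by replacing $(x_j,y_j)$ with
$(\max(x_j,y_j),\min(x_j,y_j))$. The two numbers
$\ell'(\omega),\ell'(\tau_j\omega)$ are the numbers
$\ell(\omega),\ell(\tau_j\omega)$ in some order, and
\[
  \ell'(\omega)-\ell'(\tau_j\omega)=(p_j-q_j)\,|x_j-y_j| .
\]
Let $\omega\in\supp T_jf$. If $p_j\le q_j$, then at least one of
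$\omega,\tau_j\omega$ is in $\supp f$, so
$\ell'(\omega)=\min\{\ell(\omega),\ell(\tau_j\omega)\}\le c$. If $p_j>q_j$,
then both points are in $\supp f$, and again $\ell'(\omega)\le c$. Applying
this for $j=1,\ldots,M$ in turn shows that $g=T_M\cdots T_1f$ has the
required properties.
\end{proof}

\subsection{Proof of Theorem \ref{teo:KS}}\label{sec:KS}

For a Hermitian $\bH$ with positive and negative parts $\bH_\pm$, put
$x_i=\tr(\bA_i\bH_+)$ and $y_i=\tr(\bA_i\bH_-)$. These numbers are
nonnegative, and
\begin{equation}\label{eq:xy}
  \max(x_i,y_i)-\min(x_i,y_i)=|\tr(\bA_i\bH)|,\qquad
  \sum_i(x_i+y_i)\le\|\bH\|_* .
\end{equation}
In particular, any signs will do if $272\sqrt\delta\ge1$ or $\delta=0$. We
assume otherwise and set
\[
  \theta=24\sqrt\delta,\qquad
  \eta=\frac{32\delta}{\theta}=\frac43\sqrt\delta\le\frac1{48}.
\]

Let $f$ be the density of Lemma~\ref{lem:barrier} for $\bB_i=\bA_i/\theta$.
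Its influences are at most $\eta$. If $\bp,\bq\in\supp f$, then for every
$\bH$,
\[
  \sum_i(p_ix_i+q_iy_i)\le\theta\tr\bH_++\theta\tr\bH_-=\theta\|\bH\|_* .
\]
Apply Lemma~\ref{lem:polar} to $f\otimes f$. By \eqref{eq:tensor}, we obtain
a density $g$ with influences at most $2\eta$, supported in the convex set
\[
  \mathcal K=\Bigl\{(\bp,\bq)\in\R^{2M}:\
  \sum_i\bigl(p_i\max(x_i,y_i)+q_i\min(x_i,y_i)\bigr)\le\theta\|\bH\|_*
  \ \text{ for all }\bH\Bigr\}.
\]
Let $(\bar\bp,\bar\bq)$ be the mean of $g$. Under the uniform distribution,
$p_i$ is centered and independent of $\omega^{(i)}$. Therefore
\begin{equation}\label{eq:mean}
  |\bar p_i|=\bigl|\E\bigl[p_i\bigl(g(\omega)-g(\omega^{(i)})\bigr)\bigr]\bigr|
  \le8\Inf_i(g)\le16\eta,
\end{equation}
and likewise $|\bar q_i|\le16\eta$.

To bound the signed sum from both sides, we use two copies of $g$. Let $P$
be the distribution on $(G^4)^M\subset\R^{4M}$ with density $g\otimes g$.
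Its $i$th block of coordinates is $(p_i,q_i,p_i',q_i')$. Let $\bv_i$ equal
$(1,-1,-1,1)$ in this block and zero elsewhere. Let $P_i$ be obtained from
$P$ by replacing the $i$th block with an independent uniform point of $G^4$.
By Jensen's inequality, the total variation distance between $P$ and $P_i$
is at most $\frac12\Inf_i(g\otimes g)\le2\eta$. Also
$\Delta(P_i,\bv_i)=1-(16/17)^4\le4/17$. Hence
\[
  \Delta(P,\bv_i)\le4\eta+\frac4{17}<\frac13 .
\]

Since $\conv(\supp P)\subset\mathcal K\times\mathcal K$,
Lemma~\ref{lem:sign} gives a sign vector $\bm s$ such that both
$(\bar\bp+\bm s/6,\bar\bq-\bm s/6)$ and $(\bar\bp-\bm s/6,\bar\bq+\bm s/6)$
belong to $\mathcal K$. Substituting these points into the inequalities that
define $\mathcal K$, and using \eqref{eq:xy} and \eqref{eq:mean}, we get
\[
  \frac16\Bigl|\sum_is_i|\tr(\bA_i\bH)|\Bigr|
  \le\theta\|\bH\|_*+16\eta\sum_i(x_i+y_i)
  \le(\theta+16\eta)\|\bH\|_*
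\]
for every $\bH$. Finally, $6(\theta+16\eta)=272\sqrt\delta$. \qed

\subsection{Proof of Theorem \ref{teo:sparse}}

We iterate Theorem~\ref{teo:KS}, as is done for frame bounds in \cite{NOU}.
By scaling, if $\sum_i\bA_i\preceq\sigma\bI$, then \eqref{eq:KS} holds with
$272\sqrt{\sigma\delta}$ in place of $272\sqrt\delta$.

\begin{lemma}\label{lem:partition}
Let $\bA_1,\ldots,\bA_M\succeq0$ obey $M^{-1}\sum_i\bA_i\preceq2\bI$ and
$\tr\bA_i\le D$, where $D\ge1$. For $0<\eps\le1$, there is a partition of
$[M]$ into nonempty sets $J$, each of size at most $c_2D/\eps^2$, such that
\[
  \Bigl|\frac1{|J|}\sum_{i\in J}|\tr(\bA_i\bH)|
  -\frac1M\sum_{i=1}^M|\tr(\bA_i\bH)|\Bigr|\le\eps\|\bH\|_*
  \qquad\text{for all Hermitian }\bH .
\]
Here $c_2$ is a numerical constant.
\end{lemma}

\begin{proof}
Put $\zeta=\eps/4$ and $m_0=(2000/\zeta)^2D$. If $M<m_0$, take the trivial
partition. Otherwise, let $k\ge0$ satisfy $m_0\le2^{-k}M<2m_0$.

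To keep track of cardinalities, we add one dimension and set
$\tilde\bA_i=\bA_i\oplus1$. Then $\tr\tilde\bA_i\le2D$ and
$M^{-1}\sum_i\tilde\bA_i\preceq2\bI$. We split $[M]$ in two, split each part
in two, and continue for $k$ generations. For a set $J$ of generation $j$,
write
\[
  L_J(\tilde\bH)=\frac{2^j}{M}\sum_{i\in J}|\tr(\tilde\bA_i\tilde\bH)|,
  \qquad L=L_{[M]},\qquad e_j=2000\sqrt{2^jD/M}.
\]
Note that $e_j\le\zeta$ for $j\le k$. We maintain the bound
$|L_J(\tilde\bH)-L(\tilde\bH)|\le e_j\|\tilde\bH\|_*$ for all Hermitian
$\tilde\bH$, which is trivial for $j=0$.

Suppose it holds for a set $J$ of generation $j<k$. Testing on rank-one
projections gives $2^jM^{-1}\sum_{i\in J}\tilde\bA_i\preceq3\bI$. Apply
Theorem~\ref{teo:KS} to the matrices $2^jM^{-1}\tilde\bA_i$, $i\in J$, and
split $J$ into $J_+$ and $J_-$ according to the signs. Then
\[
  |L_{J_\pm}(\tilde\bH)-L_J(\tilde\bH)|
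  =\frac{2^j}{M}\Bigl|\sum_{i\in J}s_i|\tr(\tilde\bA_i\tilde\bH)|\Bigr|
  \le272\sqrt{6\cdot2^jD/M}\;\|\tilde\bH\|_*
  \le(e_{j+1}-e_j)\|\tilde\bH\|_*,
\]
because $272\sqrt6<2000(\sqrt2-1)$. This completes the induction.

Let $J$ be of generation $k$, and put $\rho=2^k|J|/M$. Testing on
$\tilde\bH=\bm0\oplus1$ gives $|\rho-1|\le\zeta$, so $0<|J|\le3m_0$. For
$\tilde\bH=\bH\oplus0$, we have $L(\tilde\bH)\le2\|\bH\|_*$, and therefore
\[
  \Bigl|\frac{L_J(\tilde\bH)}{\rho}-L(\tilde\bH)\Bigr|
  \le\frac{\zeta+2\zeta}{1-\zeta}\,\|\bH\|_*\le\eps\|\bH\|_* .\qedhere
\]
\end{proof}

To prove Theorem~\ref{teo:sparse}, draw independent copies
$\bA_1,\bA_2,\ldots$ of $\bA$. The functions $\bH\mapsto|\tr(\bA_i\bH)|$ are
$\beta n$-Lipschitz for the trace norm. By the strong law of large numbers,
their averages almost surely converge uniformly on the compact set
$\{\|\bH\|_*=1\}$. Hence some finite sample, of size $M$ say, satisfies
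\eqref{eq:sparse} with $\eps/2$ in place of $\eps$. For this sample,
$M^{-1}\sum_i\bA_i\preceq2\bI$. Apply Lemma~\ref{lem:partition} with
$D=\beta n$ and accuracy $\eps/2$, and keep any one part. \qed

\subsection{Stability}\label{sec:stability}

We begin with the example promised in the introduction. Let $\ba\in\R^n$ be
a uniform sign vector $\bm\sigma$ with probability $1/2$, and otherwise
$\sqrt n\,\bm e_j$ for a uniform index $j$. This is an ensemble. Let $\bH$ be
real symmetric and let $J\subset[n]$. Flipping the signs in $J$ and
subtracting, and then using Khintchine's inequality twice with its constant
$1/\sqrt2$, gives
\[
  \E|\bm\sigma^T\bH\bm\sigma|
  \ge2\E|\bm\sigma_J^T\bH_{J,J^c}\bm\sigma_{J^c}|\ge\|\bH_{J,J^c}\|_F .
\]
For some $J$, the block $\bH_{J,J^c}$ carries at least a quarter of the sum
of squares of the off-diagonal entries. The coordinate vectors contribute
$\frac12\sum_j|H_{jj}|$ to $\E|\ba^T\bH\ba|$. Together,
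\begin{equation}\label{eq:example}
  \E|\ba^T\bH\ba|\ge\tfrac14\|\bH\|_F .
\end{equation}
By \eqref{eq:norms}, every real $\bX_0\succeq0$ of rank at most $r$ is
$\kappa$-stable with $\kappa=9\sqrt r$.

Among $n\log n$ independent samples from this ensemble, about half are
coordinate vectors. By the coupon collector's theorem, at least two indices
$j,k$ are missed with probability tending to one. The signals $\bm e_j$ and
$\bm e_k$ then produce the same data, so independent sampling fails.

The same example shows that \eqref{eq:m} has the right order. Let $r\le n/2$.
Any $m<r(n-r)$ measurements annihilate a nonzero matrix
\[
  \bH=\begin{pmatrix}\bm0&\bm Z\\ \bm Z^T&\bm0\end{pmatrix},
  \qquad\bm Z\in\R^{r\times(n-r)} .
\]
The matrices $\bH_+$ and $\bH_-$ are distinct, have rank at most $r$, and
produce the same data. Hence at least $rn/2=\kappa^2n/162$ equations are
needed. By \eqref{eq:example}, this $\bH$ also forces
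$\eps\ge1/(4\sqrt{2r})$ in \eqref{eq:sparse}. So the order $n/\eps^2$ in
Theorem~\ref{teo:sparse} is optimal for $n^{-1/2}\le\eps\le1/6$.

We do not claim that the power $\kappa^2$ is optimal when only rank-one
signals are considered. Some dependence on $\kappa$ is needed even then. The
vectors $\bm e_j$ and $\bm e_j+\bm e_k$, $j<k$, determine every real
symmetric matrix. Yet none of the $\binom n2$ sums can be dropped, since only
$\bm e_j+\bm e_k$ distinguishes the two signals $\bm e_j\pm\bm e_k$.

\begin{proof}[Proof of Theorem \ref{teo:main}]
Reweight the law of $\ba$ by $\|\ba\|_2^2/n$ and rescale $\ba$ to length
$\sqrt n$. This changes neither $\E\ba\ba^*$ nor $\E|\ba^*\bH\ba|$. Apply
Theorem~\ref{teo:sparse} to $\bA=\ba\ba^*$ with $\beta=1$ and
$\eps=1/(2\kappa)$. We obtain $m\le4c_1\kappa^2n$ vectors such that, by
\eqref{eq:stable},
\begin{equation}\label{eq:lower}
  \frac1m\sum_{i=1}^m|\ba_i^*(\bX-\bX_0)\ba_i|
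  \ge\frac1{2\kappa}\|\bX-\bX_0\|_*
\end{equation}
for all $\kappa$-stable $\bX_0$ and all $\bX\succeq0$. The objective in
\eqref{eq:PL} equals $\|\bw\|_1$ at $\bX_0$, and is no larger at a minimizer
$\hat\bX$. As in \cite{CL}, the triangle inequality gives
$\sum_i|\ba_i^*(\hat\bX-\bX_0)\ba_i|\le2\|\bw\|_1$. Combining this with
\eqref{eq:lower} proves \eqref{eq:error}. For a finite list of vectors of
length $\sqrt n$, Lemma~\ref{lem:partition} with $D=n$ and the same $\eps$
gives a partition in which every part satisfies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frames}]
Taking $\by=0$ shows that $C\ge1$. Apply Theorem~\ref{teo:sparse} to
$\ba\ba^*$ with accuracy $\zeta=\eps/(3C^2)$. The frame bounds follow by
testing on rank-one projections. For $\bx,\by\in\CC^n$, put
$\bH_\varphi=(e^{i\varphi}\bx\by^*+e^{-i\varphi}\by\bx^*)/2$. Then
$\|\bH_\varphi\|_*\le\|\bx\|_2\|\by\|_2$, and
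\[
  \bigl(|\ba^*\bx|-|\ba^*\by|\bigr)^2
  =\ba^*(\bx\bx^*+\by\by^*)\ba
  -\frac12\int_0^{2\pi}|\ba^*\bH_\varphi\ba|\,d\varphi .
\]
By \eqref{eq:sparse}, the sample average of the left side differs from its
expectation by at most
\[
  \zeta\bigl(\|\bx\|_2^2+\|\by\|_2^2+\pi\|\bx\|_2\|\by\|_2\bigr)
  \le3\zeta\bigl(\|\bx\|_2^2+\|\by\|_2^2\bigr).
\]
If $\bx\perp\by$, this bound equals $\eps\,d(\bx,\by)^2/C^2$, and the claim
follows.

The reduction to orthogonal pairs is known \cite{AAFG}; we include the
argument. Multiply $\by$ by a unimodular scalar so that
$\langle\bx,\by\rangle\ge0$. Put $\bu=(\bx+\by)/2$ and $\bv=(\bx-\by)/2$. Then
$d(\bx,\by)=2\|\bv\|_2$, the number $\langle\bu,\bv\rangle$ is real, and
$\|\bv\|_2\le\|\bu\|_2$. We may assume $\bv\ne0$. With
$\rho=\|\bv\|_2/\|\bu\|_2\in(0,1]$, the vectors $\rho\bu+\bv$ and
$\rho\bu-\bv$ are orthogonal, and their distance $d$ is again $2\|\bv\|_2$.
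For scalars $u,v$, not both zero,
\[
  \bigl||\rho u+v|-|\rho u-v|\bigr|
  =\frac{4\,|\mathrm{Re}(u\bar v)|}{|u+v/\rho|+|u-v/\rho|}
  \le\bigl||u+v|-|u-v|\bigr|,
\]
because $t\mapsto|u+tv|+|u-tv|$ is convex and even. Taking $u=\ba_i^*\bu$ and
$v=\ba_i^*\bv$ shows that each measurement separates $\bx$ from $\by$ at
least as well as it separates the orthogonal pair. This proves the
corollary.
\end{proof}

\end{document}
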